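# Fair Happiness Maximizing Sets with Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A happiness maximizing set (HMS) is a small subset of a database that contains a nearly best tuple for every nonnegative linear utility function. Its fair variant, FairHMS, selects $k$ of $n$ tuples in $d$ dimensions subject to lower and upper bounds for each group. The BiGreedy algorithm of Zheng et al. attains a minimum happiness ratio of $(1-\varepsilon)\mathtt{OPT}-\delta$. It enlarges all bounds by a factor $O(d\log\frac1{\delta\varepsilon})$ and takes time exponential in $d$.

In this paper, we reduce this blow-up to $O(\log n+\varepsilon^{-2}\log d)$, remove the additive error, and lower the running time to $\tilde O(ndk^2\varepsilon^{-2})$. We also determine the optimal leading constant. Let $I(\beta)=1-\beta+\beta\ln\beta$. A deterministic polynomial-time algorithm attains $\beta\cdot\mathtt{OPT}$ with blow-up $(1+\eta)\ln d/I(\beta)+O(\eta^{-1}\ln n)$. For every fixed $\beta$, replacing $1+\eta$ by $1-\eta$ is NP-hard, even with a single group. For low dimensions, we obtain blow-up $O(d\log\frac1\varepsilon)$ in expected polynomial time, and an approximation scheme with exact fairness when $d$ is fixed.

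## 1 Introduction

A decision-maker who compares tuples on several criteria rarely knows in advance how the criteria should be weighted. Regret minimizing sets [19], or equivalently happiness maximizing sets, address this with a short list that is good for all weightings at once. When the tuples describe people, the list should also represent each demographic group. Zheng et al. [22] formalized this requirement as FairHMS. Their main theorem gives a bicriteria approximation: BiGreedy scales the size and the group bounds by a common factor, which we call the *blow-up*, and nearly matches the best fair set of size $k$.

The dimension enters that theorem twice. BiGreedy works on a net of utility vectors, so its running time is proportional to $\delta^{-d}$. This is $10^{20}$ for twenty attributes and $\delta=0.1$. Its blow-up is the logarithm of the size of the net, and so is linear in $d$. Methods based on VC-dimension [4, 6], including recent fair versions [7, 23], also lose a factor linear in $d$. To our knowledge, no polynomial-time algorithm with sublinear dependence on $d$ was known, even without fairness constraints.

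We propose an algorithm called HappyBoost that uses no net. It treats each tuple as a *target* which, after scaling, must be dominated by a convex combination of the selected tuples. These combinations may need many terms, so it is not enough to find one useful tuple for a target in each round. We instead truncate the contribution of each tuple to each attribute and let each target choose its own step length. The progress offered by the $k$ tuples of an optimal solution then adds up to at least $I(\beta)$, however many of them the target needs. We prove that this constant cannot be improved.

**Table 1: Guarantees for FairHMS, for $\varepsilon\le 1/2$.**

| Algorithm | Blow-up | Minimum happiness ratio | Time |
|---|---|---|---|
| BiGreedy [22] | $O(d\log\frac1{\delta\varepsilon})$ | $(1-\varepsilon)\mathtt{OPT}-\delta$ | $O(nk\varepsilon^{-2}\delta^{-d}\log^2\frac1\delta)$ |
| Theorem 3.2(a) | $1$ | $(1-\varepsilon)\mathtt{OPT}$ | $2^{O((20/\varepsilon)^d)}\,n\log n$ |
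| Theorem 3.2(b) | $O(d\log\frac1\varepsilon)$ | $(1-\varepsilon)\mathtt{OPT}$ | expected polynomial |
| **Theorem 4.3** | $(1+\eta)\frac{\ln d}{I(\beta)}+O(\frac{\ln n}{\eta})$ | $\beta\cdot\mathtt{OPT}$ | deterministic polynomial |
| **Theorem 4.4** | $O(\log n+\varepsilon^{-2}\log d)$ | $(1-\varepsilon)\mathtt{OPT}$ | $\tilde O(ndk^2\varepsilon^{-2})$, randomized |
| **Theorem 5.2** | $(1-\eta)\frac{\ln d}{I(\beta)}+O(\ln n)$ | $\beta\cdot\mathtt{OPT}$ | NP-hard |

Our contributions are the following.

- In low dimensions, we remove either the blow-up of BiGreedy or its exponential running time, in both cases with no additive error. (Section 3)
- As our main result, we give an algorithm whose blow-up is logarithmic in $d$, and a sampled version whose running time is nearly linear in $nd$. (Section 4)
- We show that its coefficient of $\ln d$ is optimal for every approximation ratio unless P = NP. (Section 5)

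## 2 Preliminaries

This section fixes the model of [22] and records two basic facts. The proofs of all lemmas are in Appendix A.

**Data Model:** The database $\mathcal D$ has $n\ge2$ tuples, each a rational point of $[0,1]^d$ with $d\ge 2$. Different tuples may have equal values. Each attribute is scaled to have maximum $1$, and $\mu$ is the smallest positive entry. Inequalities between vectors are coordinatewise.

**Minimum Happiness Ratio:** For a nonzero vector $u\ge0$ and a nonempty $S\subseteq\mathcal D$, let
$$\omega(u,S)=\max_{p\in S}\langle u,p\rangle,\qquad hr(u,S)=\frac{\omega(u,S)}{\omega(u,\mathcal D)},\qquad mhr(S)=\min_u hr(u,S).$$

**Fairness Model:** The database is partitioned into groups $\mathcal D_1,\dots,\mathcal D_C$. They have integer bounds $1\le l_c\le h_c\le|\mathcal D_c|$ with $\sum_c l_c\le k\le\sum_c h_c$. Write $n_c=|S\cap\mathcal D_c|$. The set $S$ is *fair* if $|S|=k$ and $l_c\le n_c\le h_c$ for all $c$. For $\gamma\ge1$, it is *$\gamma$-fair* if
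$$n_c\le\gamma h_c\ \text{ for all }c,\qquad \sum_c\max\{n_c-\gamma l_c,0\}\le\gamma\Big(k-\sum_c l_c\Big).\tag{1}$$
This is the matroid constraint of [10, 22] with all bounds scaled by $\gamma$. It implies $|S|\le\gamma k$, and it remains true when $\gamma$ increases.

For integer $\gamma$, a $\gamma$-fair set can be padded to exactly $\gamma k$ tuples, with between $\gamma l_c$ and $\gamma h_c$ from each group. First raise each count to at least $\gamma l_c$, and then fill groups up to $\gamma h_c$ until the total is $\gamma k$. Tuples are repeated only if a group runs out, which cannot happen for $\gamma=1$. Padding does not decrease $mhr$, so (1) yields the same kind of guarantee as BiGreedy.

**Problem Formulation:** Let $S^*$ be a fair set maximizing $mhr$, and let $\mathtt{OPT}=mhr(S^*)$.

**Definition 2.1.** A *$(\gamma,\beta)$-approximation* for FairHMS returns a $\gamma$-fair set $S$ with $mhr(S)\ge\beta\cdot\mathtt{OPT}$.

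All accuracy parameters are rational.

**Properties of FairHMS:** The first fact is the standard duality behind convex Pareto sets [8].

**Lemma 2.2.** *We have $mhr(S)\ge\tau$ if and only if, for every $q\in\mathcal D$, some convex combination of $S$ is at least $\tau q$. In polynomial time one can confirm this or find $u$ with $hr(u,S)<\tau$. Moreover, $\mathtt{OPT}=0$ or $\mathtt{OPT}\ge\mu/k$.*

The second fact concerns $I(x)=1-x+x\ln x$, where $I(0)=1$. This function is continuous and strictly decreasing on $[0,1]$, and $I(1)=0$.

**Lemma 2.3.** *For $x\in[0,1]$ and $t\in(0,1)$, we have (i) $I(x)\ge(1-x)^2/2$ and (ii) $I(x^{1-t})\ge(1-t)^2I(x)$. Also, (iii) the function $x\mapsto1/I(1/x)$ is decreasing and convex on $(1,\infty)$.*

## 3 Algorithms in Low Dimensions

We first treat the case of small $d$, where a net is still useful. This section combines known techniques and is not needed later.

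### 3.1 A Net with Multiplicative Error

Rounding utility vectors downward after a suitable rescaling avoids the additive error of a $\delta$-net. The rescaling is an approximate form of Lozanovskii's normalization [15].

**Lemma 3.1.** *Let $\varepsilon\in(0,1)$ and $m=(20/\varepsilon)^d$. After $O(nd^2\log d)$ operations, one obtains a description of a grid $\mathcal N$ of at most $m$ utility vectors with the following property. Every nonzero $u\ge0$ can be rounded in $O(nd)$ operations to some $v\in\mathcal N$ such that $hr(u,S)\ge(1-\varepsilon/2)\,hr(v,S)$ for all $S$.*

### 3.2 Two Algorithms on the Net

For a threshold $\tau$ and $v\in\mathcal N$, let $H_v=\{p: hr(v,\{p\})\ge\tau\}$. If $\tau\le\mathtt{OPT}$, then $S^*$ meets every $H_v$. Conversely, a set that meets every $H_v$ has $mhr$ at least $(1-\varepsilon/2)\tau$.

**Theorem 3.2.** *For $\varepsilon\in(0,1/2]$, FairHMS has*

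*(a) a $(1,1-\varepsilon)$-approximation running in $2^{O(m)}n\log n$ time, and*

*(b) an $(O(d\log\frac1\varepsilon),1-\varepsilon)$-approximation whose expected time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* (a) Use binary search on the at most $nm$ values $hr(v,\{p\})$ to find the largest $\tau$ for which a $1$-fair set meets every $H_v$. This value is at least $\min_{v\in\mathcal N}hr(v,S^*)\ge\mathtt{OPT}$.

To test one threshold, scan the tuples group by group in a dynamic program. A state records which sets $H_v$ have been met, the count in the current group, and the sum in (1). A minimal solution has at most $m$ tuples, so $2^m(m+1)^2$ states per tuple suffice.

(b) We use the round-or-cut method [5] with sampling inside each group, as in [23]. Consider
$$P_\tau=\{x\in[0,1]^{\mathcal D}: x(\mathcal D)=k,\ \ l_c\le x(\mathcal D_c)\le h_c\ \forall c,\ \ x(H_v)\ge1\ \forall v\in\mathcal N\}.$$
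Given a separation oracle, the ellipsoid method finds a point of this polytope or proves it empty, using polynomial time and polynomially many oracle calls [13].

On a query $x$, first check the constraints that do not involve $\mathcal N$. If they hold, let $g=\lceil\ln 2m\rceil$. Draw $\lceil g\,x(\mathcal D_c)\rceil$ tuples independently from each $\mathcal D_c$, with probabilities proportional to $x$. Since $x(\mathcal D_c)\ge1$, this number is at most $(g+1)x(\mathcal D_c)$, so the sample $S$ is $(g+1)$-fair. It misses $H_v$ with probability at most $e^{-g\,x(H_v)}$.

If $mhr(S)\ge(1-\varepsilon/2)\tau$, stop and return $S$. Otherwise Lemmas 2.2 and 3.1 give $v\in\mathcal N$ with $S\cap H_v=\emptyset$. If $x(H_v)<1$, return this constraint to the ellipsoid method. If not, sample again. By a union bound, each sample leads to a repetition with probability at most $1/2$. A point of $P_\tau$ yields no cut, so the procedure returns a set whenever $P_\tau\ne\emptyset$, and in particular whenever $\tau\le\mathtt{OPT}$.

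Try $\tau=(1-\varepsilon/2)^j$ for $j=0,1,\dots$ The first success has $\tau\ge(1-\varepsilon/2)\mathtt{OPT}$, which gives the claimed ratio. If some $\tau\le\mu/k$ fails, then $\mathtt{OPT}=0$ and we return any fair set. ∎

## 4 Algorithms in High Dimensions

We now remove the linear dependence on $d$. Section 4.1 introduces one potential for happiness and one for fairness. Section 4.2 combines them, and Section 4.3 accelerates the result by sampling.

Fix $\beta\in(0,1)$ and $\eta\in(0,1]$. Set $t=\eta/12$ and choose rationals $b,\theta$ of polynomial length with
$$\beta^{1-t/2}\le b\le\beta^{1-t},\qquad \ln\tfrac1b\le\theta\le\ln\tfrac1b+\tfrac t2I(b).$$
Finally, let $r=t/I(b)$ and $\xi=t-3t^2$.

### 4.1 Background: Targets and Resources

Call each nonzero tuple $q$ a *target*. Following Blum, Har-Peled and Raichel [3], we run one process per target and select tuples that advance many processes at once. Their analysis counts one update per target in each round of $O(k)$ selections. That is too slow for a multiplicative guarantee. For example, a combination of unit vectors needs all $d$ of them to dominate any positive multiple of $(1/d,\dots,1/d)$.

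For each target $q$ and each $i$ with $q[i]>0$, we keep a weight $\phi_{q,i}$, initially $1$. Let $\Phi_q=\sum_i\phi_{q,i}$. Given a threshold $\tau>0$, a tuple $p$ and a step length $\lambda\ge0$, define
$$z_{q,i}(p,\lambda)=1+\lambda b\theta-(1-b)\min\Big\{1,\frac{\lambda\,p[i]}{\tau\,q[i]}\Big\}>0.\tag{2}$$
To *update $q$ with $p$*, choose $\lambda$ minimizing $\sum_i\phi_{q,i}z_{q,i}(p,\lambda)$, and multiply each $\phi_{q,i}$ by $z_{q,i}(p,\lambda)$.

The sum is piecewise linear in $\lambda$ and eventually increasing. It therefore has a minimizer at $0$ or at a breakpoint $\tau q[i]/p[i]$, which sorting finds in $O(d\log d)$ operations. Let $1-g_q(p)$ be the factor by which the update multiplies $\Phi_q$. Since $\lambda=0$ is allowed, $0\le g_q(p)<1$.

**Lemma 4.1.** *Suppose that $q$ has been updated with tuples of $S$, always at thresholds at least $\tau$, and that $\Phi_q<1$. Then some convex combination of $S$ is at least $b\tau q$.*

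We combine the targets in the potential $F=\sum_q\Phi_q^{\,r}$. The exponent $r$ is what keeps the coefficient of $\ln n$ independent of $\beta$. Updating all targets with $p$ multiplies $F$ by $1-G(p)$, where
$$G(p)=\sum_q\frac{\Phi_q^{\,r}}{F}\Big(1-(1-g_q(p))^r\Big).\tag{3}$$

**Lemma 4.2.** *If $\tau\le\mathtt{OPT}$, then $\sum_{o\in S^*}G(o)\ge t-t^2$ for any positive weights $\phi_{q,i}$.*

The gains $G(p)$ may increase over time, so the greedy analysis for submodular functions does not apply. We instead price the fairness constraints, as in Young's method for mixed packing and covering [21].

Group $c$ has a *reserved* resource of capacity $l_c$ and a *spare* resource of capacity $h_c-l_c$. There is also one *shared* resource of capacity $k-\sum_c l_c$. A *move* selects a tuple $p\in\mathcal D_c$ and pays in one of two ways:

- one unit of the reserved resource of $c$, or
- one unit of the spare resource of $c$ and one unit of the shared resource.

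We delete resources of capacity zero and the moves that use them. At most $2C+1\le3n$ resources remain.

Let resource $j$ have capacity $\kappa_j\ge1$ and current load $L_j$. Define
$$\psi_j=(1+\xi/\kappa_j)^{L_j},\qquad\Psi=\sum_j\psi_j,\qquad cost(e)=\frac{\xi}{\Psi}\sum_{j\text{ used by }e}\frac{\psi_j}{\kappa_j}.$$
A move $e$ multiplies $\Psi$ by $1+cost(e)$.

### 4.2 The HappyBoost Algorithm

Algorithm 1 makes any move whose gain covers its cost. When there is none, it lowers the threshold. It needs only estimates $\hat G$ satisfying
$$(1-t)G(p)-t^2/k\le\hat G(p)\le G(p)\qquad\text{for all }p.\tag{4}$$

> **Algorithm 1: HappyBoost**
>
> 1. Set $S\leftarrow\emptyset$, $\tau\leftarrow1$, all $\phi_{q,i}\leftarrow1$, and all $L_j\leftarrow0$.
> 2. While some target has $\Phi_q\ge1$:
>    - Compute estimates $\hat G$ satisfying (4).
>    - If some move $e$, selecting a tuple $p$, has $cost(e)\le\hat G(p)$, then add $p$ to $S$, increase the loads, and update every target with $p$.
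>    - Otherwise, if $\tau\le\mu/k$, return any fair set.
>    - Otherwise, set $\tau\leftarrow(\beta/b)\,\tau$.
> 3. Return $S$.

A tuple may be selected more than once, and it is charged each time.

**Theorem 4.3.** *HappyBoost is a deterministic $(\gamma,\beta)$-approximation for FairHMS with*
$$\gamma=(1+\eta)\frac{\ln d}{I(\beta)}+\frac{18}{\eta}\ln(3n^2)+1.$$
*It performs at most $T=O\big(\gamma k+\frac{\log(k/\mu)}{\eta(1-\beta)}\big)$ iterations of $O(n^2d\log d)$ operations each. Its bit complexity is polynomial in the input length, $1/\eta$ and $1/(1-\beta)$.*

*Proof.* We first show that a move is available whenever $\tau\le\mathtt{OPT}$. Assign reserved moves to $l_c$ tuples of $S^*$ in each group, and moves of the second kind to the other tuples of $S^*$. These $k$ moves use each resource $j$ at most $\kappa_j$ times, so their current costs sum to at most $\xi$. By Lemma 4.2 and (4),
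$$\sum_{o\in S^*}\hat G(o)\ge(1-t)(t-t^2)-t^2\ge\xi.$$
Hence one of these moves passes the test.

The threshold is therefore lowered only when $\tau>\mathtt{OPT}$, and $\tau\ge(\beta/b)\mathtt{OPT}$ holds throughout. An early return implies $\mathtt{OPT}<\mu/k$, so $\mathtt{OPT}=0$ and any fair set is optimal. If the loop ends normally, Lemmas 4.1 and 2.2 give
$$mhr(S)\ge b\tau\ge\beta\cdot\mathtt{OPT}.$$

Next we bound the loads. Each move multiplies $F\Psi$ by $(1-G(p))(1+cost(e))\le1$. Initially $F\Psi\le3n^2d^r$. Just before any move, the loop condition gives $F\ge1$. By Bernoulli's inequality, at that moment
$$(1+\xi)^{L_j/\kappa_j}\le\psi_j\le\Psi\le3n^2d^r.$$
The move raises $L_j/\kappa_j$ by at most $1$. Moreover, $\ln(1+\xi)\ge\xi-\xi^2/2\ge t(1-4t)$, and $I(b)\ge(1-t)^2I(\beta)$ by Lemma 2.3(ii). Thus, at all times,
$$\frac{L_j}{\kappa_j}\le1+\frac{\ln(3n^2)}{t(1-4t)}+\frac{\ln d}{(1-4t)(1-t)^2I(\beta)}\le\gamma.$$
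The last step uses $t(1-4t)\ge\eta/18$ and $(1-4t)(1-t)^2\ge1-6t\ge1/(1+\eta)$.

It follows that $n_c\le\gamma l_c+\gamma(h_c-l_c)=\gamma h_c$. Also, $\max\{n_c-\gamma l_c,0\}$ is at most the spare load of group $c$, and the spare loads sum to the shared load. This proves (1).

Every move uses a reserved resource or the shared one, and these capacities sum to $k$. So there are at most $\gamma k$ moves. Since $\beta/b\le\beta^{t/2}$, the threshold is lowered at most $1+2\ln(k/\mu)/(t(1-\beta))$ times. An iteration evaluates at most $n^2$ values $g_q(p)$.

For the bit complexity, every step length is $0$ or a breakpoint. Each weight is therefore a product of at most $T$ rationals of polynomial length. Irrational numbers occur only in (3). To satisfy (4), it suffices to evaluate (3) with additive error $t^2/(2k)$ and then subtract that amount. ∎

### 4.3 Target Sampling

Equation (3) is an expectation over targets, so a sample can replace the sum. Below, $\tilde O$ hides factors polylogarithmic in $n$, $d$, $1/\varepsilon$ and $1/\mu$.

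**Theorem 4.4.** *With probability at least $1-1/n$, an $(O(\log n+\varepsilon^{-2}\log d),\,1-\varepsilon)$-approximate solution to FairHMS can be computed in $\tilde O(ndk^2\varepsilon^{-2})$ operations.*

*Proof.* Take $\beta=1-\varepsilon$ and $\eta=1$. Lemma 2.3(i) gives the stated blow-up and $T=\tilde O(k\varepsilon^{-2})$.

Let $L=\ln(2n^2T)$. In each iteration, draw $s=\lceil4kL/t^3\rceil$ independent targets with probabilities $\Phi_q^r/F$. Let $\bar G(p)$ be the sample mean of $1-(1-g_q(p))^r$. These variables lie in $[0,1]$ and have variance at most $G(p)$. Conditionally on the past, Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
$$|\bar G(p)-G(p)|\le\sqrt{\frac{2G(p)L}{s}}+\frac{2L}{3s}\le\frac t2G(p)+\frac{2L}{ts}\le\frac t2G(p)+\frac{t^2}{2k}.$$
In that event $\hat G(p)=(\bar G(p)-\frac{t^2}{2k})/(1+\frac t2)$ satisfies (4).

A union bound over the $n$ tuples and the first $T$ iterations gives failure probability at most $1/n$. We abort any longer run. An iteration, including the update of all targets, takes $O(nsd\log d)$ operations. ∎

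## 5 Hardness of Approximation

We now show that the constant $1/I(\beta)$ is optimal. We follow the set cover reductions of Feige [11] and Moshkovitz [17]. The additional difficulty is that a solution may weight its tuples unevenly, and we must find an attribute that receives little weight.

### 5.1 Background: Label Cover and Colorings

A *label cover* instance is a bipartite multigraph with sides $A$ and $B$, a probability distribution $\nu$ on its edges, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its endpoint in $A$ to the label of its endpoint in $B$. The *value* is the largest $\nu$-measure of the edges satisfied by one labeling.

Dinur and Steurer [9, Corollary 1.4] proved the following for every constant $c>0$. On instances of size $n_0$ with $|\Sigma|\le n_0$, it is NP-hard to distinguish value $1$ from value at most $(\log n_0)^{-c}$.

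We need a nearly uniform marginal on $A$. Fix $\zeta\in(0,1)$ and delete edges and vertices of measure zero. Replace each $a\in A$ by $\lceil\nu(a)|A|/\zeta\rceil$ copies, and split the measure of each incident edge equally among them. The value is unchanged, because all copies have the same best label once $B$ is labeled. There are $k\le|A|(1+1/\zeta)$ copies in total, and each has marginal at most $\zeta/|A|\le(1+\zeta)/k$.

Taking $c=4$, we may thus assume the following for a large $N$ polynomial in $n_0$:

- There are at most $N$ vertices and at most $N$ edges, and $\Sigma\subseteq[N]$.
- We have $|A|=k$, and $\nu(a)\le(1+\zeta)/k$ for all $a\in A$.
- The value is either $1$ or at most $(\ln N)^{-3}$.

The next lemma replaces the partition systems used for set cover. Its construction uses the splitting technique of Naor, Schulman and Srinivasan [18].

**Lemma 5.1.** *Fix a power of two $J\ge4$ and positive integers $\Lambda,K_0$. For all large $N$, one can construct in time polynomial in $N$ a nonempty family $\mathcal X$ of at most $N^{\Lambda+2}$ colorings $\chi:[N]\to[J]$ with the following property.*

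*Let $0\le M\le K_0\ln N$ be an integer, and let $\rho\in[0,1]$ satisfy $M\,I(\rho)\le(J-2)\Lambda\ln N$. Let $Y_1,\dots,Y_J\subseteq[N]$ be disjoint sets with at most $M$ elements in total, each element having a nonnegative weight. Call $y\in Y_j$* matched *if $\chi(y)=j$. Then, for some $\chi\in\mathcal X$, the matched elements carry at most a $\rho/J$ fraction of the total weight.*

### 5.2 Reduction from Label Cover to HMS

**Theorem 5.2.** *Fix $\beta,\eta\in(0,1)$ and $K\ge0$. Unless P = NP, FairHMS has no polynomial-time*
$$\Big((1-\eta)\frac{\ln d}{I(\beta)}+K\ln n,\ \beta\Big)\text{-approximation},$$
*even when $C=1$ and all entries are $0$ or $1$.*

*Proof.* **Constants.** Choose a large power of two $J$ and a small rational $\zeta$ such that $\alpha=\frac{1+\zeta}{1-\zeta}$ satisfies
$$\frac{J-2}{\alpha J}\cdot\frac{I(\beta)}{I(\beta/\alpha)}>1-\frac\eta2.\tag{5}$$
Then choose an integer $\Lambda$ with $\eta\Lambda/2\ge J+4+3K$. Set
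$$K_0=\Big\lceil\frac{4J\Lambda}{\zeta I(\beta)}\Big\rceil,\qquad\gamma_0=\Big(1-\frac\eta2\Big)\frac{\Lambda\ln N}{I(\beta)},$$
and take $\mathcal X$ from Lemma 5.1.

**Construction.** A *star* is a sequence $(e_1,\dots,e_J)$ of edges with a common endpoint in $B$, where repetitions are allowed. Let $a_j\in A$ be the other endpoint of $e_j$. The attributes are the triples consisting of a star, a coloring $\chi\in\mathcal X$ and an index $i\in[N^2]$. There are two kinds of tuples.

- For $a\in A$ and $\sigma\in\Sigma$, the tuple $p_{a,\sigma}$ is $1$ on an attribute if some $j$ has $a_j=a$ and $\chi(\pi_{e_j}(\sigma))=j$. It is $0$ elsewhere.
- For $i\in[N^2]$, the tuple $q_i$ is $1$ on the attributes of index $i$ and $0$ elsewhere.

There is one group, with $l_1=h_1=k$. We have $n\le2N^2\le N^3$ and $d\le N^{\Lambda+J+4}$. By the choice of $\Lambda$ and since $I(\beta)\le1$, the blow-up in the theorem is at most $\gamma_0$.

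**Completeness.** Suppose that a labeling satisfies all edges, and select the $k$ tuples given by its labels on $A$. Consider an attribute whose star has a center labeled $y$. The selected tuple of $a_{\chi(y)}$ is $1$ on it. The average of the selected tuples is thus at least $1/k$ on every attribute, and $\mathtt{OPT}\ge1/k$.

**Soundness.** Let the value be at most $(\ln N)^{-3}$. Suppose for a contradiction that $|S|\le\gamma_0k$ and $mhr(S)\ge\beta/k$.

For large $N$ we have $|S|<N^2$, so some $q_i$ is not in $S$. Apply Lemma 2.2 to $q_i$ and multiply the coefficients by $k$. The other tuples $q_{i'}$ vanish on index $i$. We therefore obtain weights $w_{a,\sigma}\ge0$, supported on the tuples $p_{a,\sigma}\in S$ and summing to at most $k$, such that
$$\sum_{a,\sigma}w_{a,\sigma}\,p_{a,\sigma}\ \ge\ \beta\quad\text{on every attribute of index }i.\tag{6}$$

Let $\Sigma_a=\{\sigma:p_{a,\sigma}\in S\}$. Draw a star by choosing its center from the marginal of $\nu$, and then $J$ independent edges from $\nu$ conditioned on that center. Define
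$$M=\sum_j|\Sigma_{a_j}|,\qquad W=\frac1J\sum_j\sum_\sigma w_{a_j,\sigma},\qquad Y_j=\pi_{e_j}(\Sigma_{a_j}).$$
Each $e_j$ has distribution $\nu$, so $\mathbb E M\le(1+\zeta)J\gamma_0$ and $\mathbb EW\le1+\zeta$.

Put $M_0=K_0\ln N$. Call the star *good* if $M\le M_0$ and the sets $Y_j$ are pairwise disjoint. Markov's inequality gives $\Pr[M>M_0]\le\zeta/2$.

To bound intersections, label each $a\in A$ uniformly from $\Sigma_a$. Independently, let each vertex of $B$ draw an incident edge $e'$ from the conditional distribution, draw a uniform $\sigma$ from the list of its other endpoint, and take the label $\pi_{e'}(\sigma)$. Undefined choices are arbitrary. A random edge $e$ and the edge $e'$ drawn at its endpoint are distributed as $(e_j,e_{j'})$ for $j\ne j'$. If their lists have size at most $M_0$ and their projections intersect, then $e$ is satisfied with probability at least $M_0^{-2}$. Hence
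$$\Pr[M\le M_0,\ Y_j\cap Y_{j'}\ne\emptyset]\le M_0^2(\ln N)^{-3}=o(1).$$
So the star is good with probability at least $1-\zeta$, and
$$\mathbb E[M\mid\text{good}]\le\alpha J\gamma_0,\qquad\mathbb E[W\mid\text{good}]\le\alpha.\tag{7}$$

Fix a good star, and give each $y\in Y_j$ the weight $\sum_{\sigma:\pi_{e_j}(\sigma)=y}w_{a_j,\sigma}$. The total weight is at most $JW$. On the attribute given by this star, a coloring $\chi$ and the index $i$, the left side of (6) is at most the matched weight.

Let $\Gamma=(J-2)\Lambda\ln N$. By Lemma 5.1 and (6), every $\rho\in[0,1]$ with $\rho W<\beta$ must satisfy $M\,I(\rho)>\Gamma$. Since $I(1)=0$, we have $W\ge\beta$. Letting $\rho$ increase to $\beta/W$ gives $M\,I(\beta/W)\ge\Gamma$. Thus every good star has
$$W>\beta\qquad\text{and}\qquad M\ge\frac{\Gamma}{I(\beta/W)}.$$
Lemma 2.3(iii), Jensen's inequality and (7) now give
$$\alpha J\gamma_0\ \ge\ \mathbb E[M\mid\text{good}]\ \ge\ \frac{\Gamma}{I(\beta/\alpha)}.$$
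This contradicts (5).

The assumed algorithm therefore returns a set of size at most $\gamma_0k$ with $mhr\ge\beta/k$ exactly when the value is $1$. By Lemma 2.2, this can be checked in polynomial time. ∎

As $\beta\to0$, the threshold tends to the set cover threshold $\ln d$. For $\beta=1-\varepsilon$ with $\varepsilon\to0$, it is asymptotic to $2\varepsilon^{-2}\ln d$.

## 6 Related Work

**HMS and Convex Approximation:** Nanongkai et al. [19] introduced regret minimizing sets, and Diakonikolas and Yannakakis [8] studied the closely related convex Pareto sets. Agarwal et al. [1] gave hitting set algorithms in fixed dimension. Luenam et al. [16] gave approximation schemes for unconstrained HMS in fixed dimension, and showed that no finite ratio is possible in unbounded dimension without a blow-up. Theorem 3.2(a) adds fairness constraints to the first result. Theorems 4.3 and 5.2 quantify the blow-up needed to overcome the second.

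The closest algorithm to HappyBoost is the greedy method of Blum, Har-Peled and Raichel [3]. For points in the unit ball, it approximates the convex hull with extra Euclidean error $\alpha$ and blow-up $O(\alpha^{-2}\log n)$. A direct translation to happiness ratios needs $\alpha$ of order $\varepsilon\,\mathtt{OPT}/\sqrt d$, which again gives a blow-up at least linear in $d$.

**Fair Selection:** BiGreedy [22] applies the multi-round greedy method of Anari et al. [2] to the fairness matroid of El Halabi et al. [10]. Dehghankar, Sintos and Asudeh [7] studied geometric hitting sets with prescribed group proportions. Zhou et al. [23] improved their ratio to $O(d\log k)$, where $d$ is the VC-dimension and $k$ is the optimal size.

**Multiplicative Weights and Sparse Strategies:** Our potentials follow boosting [12] and Young's greedy methods [20, 21]. The function $I$ is the exponent in the Chernoff bound for the lower tail. Klein and Young [14] showed that near-optimal strategies in random games need support $\Omega(\varepsilon^{-2}\log d)$. Theorem 5.2 concerns a different obstacle: a small solution exists, but it is hard to find one that is even moderately larger.

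## 7 Conclusion

We showed that FairHMS admits a multiplicative approximation in polynomial time with a blow-up logarithmic in the dimension. For ratio $\beta$, the optimal coefficient of $\ln d$ is $1/(1-\beta+\beta\ln\beta)$, with or without group constraints. Together, our algorithms achieve ratio $1-\varepsilon$ with blow-up
$$O\big(\min\{d\log\tfrac1\varepsilon,\ \log n+\varepsilon^{-2}\log d\}\big).$$
We have not shown that the term $\log n$ is necessary when $n$ is superpolynomial in $d$, and we have not evaluated the algorithms experimentally.

## References

[1] P. K. Agarwal, N. Kumar, S. Sintos, S. Suri. Efficient algorithms for k-regret minimizing sets. SEA 2017.

[2] N. Anari, N. Haghtalab, S. Naor, S. Pokutta, M. Singh, A. Torrico. Structured robust submodular maximization: offline and online algorithms. AISTATS 2019.

[3] A. Blum, S. Har-Peled, B. Raichel. Sparse approximation via generating point sets. SODA 2016. arXiv:1507.02574.

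[4] H. Brönnimann, M. T. Goodrich. Almost optimal set covers in finite VC-dimension. Discrete Comput. Geom. 14, 1995.

[5] R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.

[6] K. L. Clarkson. Algorithms for polytope covering and approximation. WADS 1993.

[7] M. Dehghankar, S. Sintos, A. Asudeh. On fair epsilon net and geometric hitting set. PVLDB 19. arXiv:2507.08758.

[8] I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. SODA 2008.

[9] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014. Numbering as in arXiv:1305.1979.

[10] M. El Halabi, S. Mitrović, A. Norouzi-Fard, J. Tardos, J. Tarnawski. Fairness in streaming submodular maximization: algorithms and hardness. NeurIPS 2020.

[11] U. Feige. A threshold of ln n for approximating set cover. J. ACM 45, 1998.

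[12] Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci. 55, 1997.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 6. Springer, 1988.

[14] P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput. 44, 2015.

[15] G. Ya. Lozanovskii. On some Banach lattices. Siberian Math. J. 10, 1969.

[16] P. Luenam, Y. P. Chen, R. C.-W. Wong. Approximating happiness maximizing set problems. arXiv:2102.03578, 2021.

[17] D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. Theory Comput. 11, 2015.

[18] M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.

[19] D. Nanongkai, A. Das Sarma, A. Lall, R. J. Lipton, J. Xu. Regret-minimizing representative databases. PVLDB 3, 2010.

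[20] N. E. Young. Randomized rounding without solving the linear program. SODA 1995.

[21] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.

[22] J. Zheng, Y. Ma, W. Ma, Y. Wang, X. Wang. Happiness maximizing sets under group fairness constraints. PVLDB 16, 2022. arXiv:2208.06553.

[23] M. Zhou, L. Zhao, Z. Cai, Z. Zhang. Target-stratified fair range summaries: improved fair ε-nets and geometric hitting sets. arXiv:2609.20895, 2026.

## A Deferred Proofs

### A.1 Proof of Lemma 2.2

By definition, $mhr(S)\ge\tau$ if and only if every $q\in\mathcal D$ satisfies
$$\min_{u\ge0,\ \|u\|_1=1}\ \max_{p\in S}\ \langle u,p-\tau q\rangle\ge0.$$
The left side is a linear program, and a negative optimum yields the required $u$. By the minimax theorem, it equals $\max_{x\in\mathrm{conv}(S)}\min_i(x[i]-\tau q[i])$. This proves the equivalence.

If $\mathtt{OPT}>0$, every attribute is positive in some tuple of $S^*$. The average of $S^*$ is then at least $\mu/k$ in every coordinate, so $\mathtt{OPT}\ge\mu/k$. ∎

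### A.2 Proof of Lemma 2.3

(i) We have $I(x)=\int_x^1\ln(1/y)\,dy$ and $\ln(1/y)\ge1-y$.

(ii) The case $x=0$ is immediate. For $x=e^{-a}$, we have $I(x)=\int_0^a ye^{-y}dy$. A change of variable gives
$$I(x^{1-t})=(1-t)^2\int_0^aye^{-(1-t)y}dy\ge(1-t)^2I(x).$$

(iii) Let $f(x)=I(1/x)=1-(1+\ln x)/x$. Then $f'(x)=\ln x/x^2>0$ and $f''(x)=(1-2\ln x)/x^3$. Thus $1/f$ is decreasing, and it is convex if $2f'^2\ge ff''$. With $y=\ln x$, this inequality reads
$$2y^2\ge(e^y-1-y)(1-2y).$$
For $y\ge1/2$, the right side is nonpositive. For $0<y<1/2$, use $e^y-1-y\le y^2$. ∎

### A.3 Proof of Lemma 3.1

We first find a positive $z\in\mathrm{conv}(\mathcal D)$ with $\sum_ip[i]/z[i]\le3d$ for all $p\in\mathcal D$. Start from the average of one maximizer of each attribute, so that $\prod_iz[i]\ge d^{-d}$. While some $p$ violates the bound, replace $z$ by $(dz+p)/(d+1)$. This multiplies the product by
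$$\Big(\frac d{d+1}\Big)^d\prod_i\Big(1+\frac{p[i]}{d\,z[i]}\Big)>\frac4e.$$
The product never exceeds $1$, so there are $O(d\log d)$ steps of $O(nd)$ operations each.

Let $\mathcal N$ consist of the nonzero vectors with $v[i]=\frac{\varepsilon j_i}{6d\,z[i]}$, where the $j_i$ are nonnegative integers with sum at most $6d/\varepsilon$. Then
$$|\mathcal N|\le\binom{\lfloor6d/\varepsilon\rfloor+d}{d}\le\big(e(1+6/\varepsilon)\big)^d\le m.$$

Scale $u$ so that $\omega(u,\mathcal D)=1$, which implies $\langle u,z\rangle\le1$. Obtain $v$ by rounding each $u[i]$ down to a multiple of $\varepsilon/(6d\,z[i])$. Then $\sum_ij_i\le6d/\varepsilon$, and $\langle u-v,p\rangle\le\varepsilon/2$ for every $p\in\mathcal D$. Hence $\omega(v,\mathcal D)\ge1-\varepsilon/2$, and in particular $v\in\mathcal N$. Finally,
$$hr(u,S)=\omega(u,S)\ge\omega(v,S)\ge(1-\varepsilon/2)\,hr(v,S).\qquad∎$$

### A.4 Proof of Lemma 4.1

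Consider one update, with tuple $p$ and step length $\lambda$. Put $s=\lambda b\theta$ and $w=\ln(1+s)/b\ge0$. Neither number depends on the attribute.

For $i$ with $q[i]>0$, put $a=p[i]/(\tau q[i])$ and $y=\min\{1,\lambda a\}$. The update used a threshold of at least $\tau$, so its multiplier (2) is at least $1+s-(1-b)y$.

Since $\ln(1+s)\ge s/(1+s)$, we have
$$wa\ge\frac{\theta\lambda a}{1+s}\ge\frac{y\ln(1/b)}{1+s}.$$
By convexity, $b^x\le1-(1-b)x$ for $x\in[0,1]$. Therefore
$$e^{w(b-a)}=(1+s)e^{-wa}\le(1+s)\,b^{y/(1+s)}\le1+s-(1-b)y.$$

Multiplying over the updates, with tuples $p_j$ and corresponding numbers $w_j$, gives
$$\exp\Big(\sum_jw_j\Big(b-\frac{p_j[i]}{\tau q[i]}\Big)\Big)\le\phi_{q,i}\le\Phi_q<1.$$
Thus $\sum_jw_j>0$ and $\sum_jw_jp_j[i]>b\tau q[i]\sum_jw_j$. Dividing by $\sum_jw_j$ gives the required convex combination. Attributes with $q[i]=0$ impose no condition. ∎

### A.5 Proof of Lemma 4.2

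Fix a target $q$. Lemma 2.2 gives coefficients $\lambda_o\ge0$ for $o\in S^*$, summing to $1$, with $\sum_o\lambda_oo\ge\tau q$. Nonnegative numbers with sum at least $1$ still have sum at least $1$ after each is truncated at $1$. So, for every $i$ with $q[i]>0$,
$$\sum_{o\in S^*}\big(1-z_{q,i}(o,\lambda_o)\big)\ge1-b-b\theta\ge(1-t/2)I(b).$$
Average this inequality with weights $\phi_{q,i}/\Phi_q$. Each $g_q(o)$ is defined by the best step length, so
$$r\sum_{o\in S^*}g_q(o)\ge r(1-t/2)I(b)=t-t^2/2.$$
Every $g_q(o)$ is nonnegative, and $1-e^{-x}$ is increasing and subadditive on $[0,\infty)$. Hence
$$\sum_{o\in S^*}\big(1-(1-g_q(o))^r\big)\ge\sum_{o\in S^*}\big(1-e^{-rg_q(o)}\big)\ge1-e^{-(t-t^2/2)}\ge t-t^2.$$
Averaging over the targets as in (3) completes the proof. ∎

### A.6 Proof of Lemma 5.1

Let $s=\lceil\sqrt{\ln N}\rceil$, and let $Q$ be a power of two with $\ln^4N\le Q<2\ln^4N$. Write $Y=\bigcup_jY_j$.

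**Reducing the universe.** The product of the pairwise differences of $Y$ is at most $N^{M^2}$, so it has $O(\ln^3N)$ prime divisors. There are $\Omega(Q/\ln Q)$ primes up to $Q$. For large $N$, reduction modulo one of them is therefore injective on $Y$. We include every such reduction in the construction. At the cost of a factor $Q$ in the size of the family, we may assume $Y\subseteq\{0,\dots,Q-1\}$. Identify this universe with the field $\mathbb F_Q$.

**One block.** Fix an integer $0\le x\le s/J$. A *test* is a sequence of $s$ distinct field elements, each with a prescribed color. A coloring *passes* if, for every $i\le s$, it gives at most $ix/s$ of the first $i$ elements their prescribed colors.

Color the field by evaluating a uniformly random polynomial of degree less than $s$ and keeping $\log_2J$ bits. On a fixed test, the matches are independent events of probability $1/J$. By the standard binomial estimate, exactly $x$ of them occur with probability at least $e^{-s\Delta_x}/(s+1)$. Here $\Delta_x$ is the relative entropy of $\mathrm{Bernoulli}(x/s)$ with respect to $\mathrm{Bernoulli}(1/J)$.

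Every binary string of length $s$ with $x$ ones has a cyclic shift that satisfies the prefix condition. As in the classical cycle lemma, subtract $x/s$ from each entry and start just after a largest partial sum. All strings with $x$ ones are equally likely, so each test is passed with probability at least $e^{-s\Delta_x}/(s(s+1))$.

There are at most $(QJ)^s$ tests and $Q^s$ polynomials. Repeatedly choose a polynomial that passes the most remaining tests. In time $N^{o(1)}$ we obtain a family $\mathcal G_x$ in which every test is passed by some member, with
$$|\mathcal G_x|\le1+s^2(s+1)\ln(QJ)\,e^{s\Delta_x}\le Qe^{s\Delta_x}.$$

Put $\rho'=Jx/s$. Using $\ln(1+y)\le y$ and Lemma 2.3(i),
$$J\Delta_x=\rho'\ln\rho'+(J-\rho')\ln\frac{J-\rho'}{J-1}\le I(\rho')+\frac{(1-\rho')^2}{J-1}\le\frac{J+1}{J-1}I(\rho').$$
Hence $\Delta_x\le I(Jx/s)/(J-2)$.

**Combining blocks.** For $1\le g\le\lceil K_0\ln N/s\rceil$, form a family $\mathcal X_{g,x}$ by making the following choices in all possible ways: a prime up to $Q$, a division of $\{0,\dots,Q-1\}$ into $g$ possibly empty intervals, and a member of $\mathcal G_x$ to color each interval. Since $g=O(\sqrt{\ln N})$, the number of choices is at most
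$$Q\big(Q(Q+1)\big)^ge^{gs\Delta_x}\le N^{o(1)}\exp\Big(\frac{gs\,I(Jx/s)}{J-2}\Big).\tag{8}$$
As $I\le1$, all these families can be listed in polynomial time. Let $\mathcal X$ be the union of those with at most $N^{\Lambda+1}$ members. There are $O(\ln N)$ pairs $(g,x)$, so $|\mathcal X|\le N^{\Lambda+2}$.

Given $M\ge1$ and $\rho$ as in the lemma, take $g=\lceil M/s\rceil$ and $x=\lfloor\rho s/J\rfloor$. Then $gs\le M+s$. By uniform continuity, $I(Jx/s)\le I(\rho)+o(1)$ uniformly in $\rho$. Thus (8) is at most $N^{\Lambda+o(1)}$, and $\mathcal X_{g,x}\subseteq\mathcal X$. In particular $\mathcal X$ is nonempty, which also settles $M=0$.

Choose the intervals so that each contains at most $s$ elements of $Y$. In each interval, list these elements by decreasing weight, and prescribe color $j$ for the elements of $Y_j$. Append other field elements with weight zero and arbitrary colors to obtain a test. Color the interval with a member of $\mathcal G_x$ that passes it.

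Let $w_1\ge\dots\ge w_s\ge w_{s+1}=0$ be the weights in this test, and let $X_i$ indicate a match at position $i$. Summation by parts gives
$$\sum_{i=1}^s w_iX_i=\sum_{i=1}^s(w_i-w_{i+1})\sum_{j\le i}X_j\le\frac xs\sum_{i=1}^sw_i\le\frac\rho J\sum_{i=1}^sw_i.$$
Summing over the intervals proves the lemma. ∎
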